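\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Control Under Action-Dependent Packet Drops When the Channel Is
Observed: The Exact Critical Gain for Memoryless and Regular Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports the state of a scalar linear plant with gain $a$ over a
packet-drop channel whose Markov state reacts to whether the sensor transmits.
We suppose that the controller observes the channel state, possibly with a
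noisy indication of failed attempts, and returns its observations to the sensor
on every timestep. The decision to transmit then carries information even when
no packet arrives. For an irreducible channel, and i.i.d.\ process noise with a
density and finite moments of all orders, we show that second moment
stabilization is impossible if $a^2\Lambda>1$. Here $\Lambda$ is the eigenvalue
of an explicit nonlinear map built from the cube roots of the channel
probabilities. We construct a stabilizing policy for $a^2\Lambda<1$ under a
regularity condition, which holds for all memoryless channels and for several
classes of Markov channels. Without regularity, $a^2\Lambda<16/19$ suffices. In
particular, we obtain the critical gain of every binary-input discrete
memoryless channel with feedback. For the binary symmetric channel with
crossover probability $p$ it is $2\,(p^{1/3}+(1-p)^{1/3})^{-3/2}$.
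\end{abstract}

\section{Introduction}

A basic question in networked control is how unstable a plant can be if it is
to be stabilized over a given channel. Bose and Tallapragada~\cite{BT} studied
a packet-drop channel whose state has the transition matrix $\mathbf P_1$ when
the sensor transmits and $\mathbf P_0$ when it does not. Their event-triggered
policy requires $a^2\rho(\mathbf P_1\mathbf E)<1$, where $a$ is the plant gain
and the diagonal matrix $\mathbf E$ holds the drop probabilities. Their
controller reads the channel state, but only in order to report it in
acknowledgments.

Since the channel reacts to the sensor's decisions, its state is a noisy record
of them. If the decisions are triggered by the plant state, a controller that
keeps watching the channel learns about the plant in the middle of an outage.
This paper asks for the largest plant gain that can then be stabilized. The
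question contains, as the case in which every packet is dropped, the problem of
second moment stabilization over a binary-input noisy channel with feedback.

\subsubsection*{Literature Review}

The design in~\cite{BT} builds on one for Bernoulli drops~\cite{TFC}. Remote
estimation over use-dependent channels is treated in~\cite{WM} and surveyed
in~\cite{JLLM}. Exact stability conditions for Markov channels that do not
react to the sensor appear in~\cite{YX,MCF,Liu}. The information carried by
triggering times is studied, for channels with bounded delay, in~\cite{KTCF}.

For noisy channels, Sahai and Mitter~\cite{SM} characterized moment
stabilization through the anytime capacity. This quantity is defined
operationally, and has been evaluated for erasure, Gaussian and Markov rate
channels~\cite{SM,MF}. For discrete memoryless channels with feedback,
Sahai~\cite{Sahai} proved the uncertainty-focusing upper bound, which for
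symmetric channels is expressed through Gallager's function
$E_0$~\cite{Gallager}. He showed that it is attained for erasure channels, and
for symmetric channels that can send bits with zero error or are assisted by an
error-free link. The schemes we know for the binary symmetric
channel~\cite{SJV,Sahai,LKJK} have guarantees that fall short of this bound. To
our knowledge, the critical gain was unknown even for that channel.

We use several existing ideas. Fractional powers of posterior probabilities
appear in the converses of Ar{\i}kan~\cite{Arikan} and of Bunte and
Lapidoth~\cite{BL}, and our necessary condition adapts their method. Feedback
block codes that balance tilted weights are due to Berlekamp~\cite{Berlekamp}
and Zigangirov~\cite{Zig}; see also~\cite{NZ}. Tentative decisions that a later
signal can retract were used by Kudryashov~\cite{Kud}. Our quantizer is of the
zooming type~\cite{NE,KPRS}.

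\subsubsection*{Contributions}

We consider a scalar plant and an irreducible channel whose state is observed
and fed back on every timestep. The noise is i.i.d., with a density and finite
moments of all orders. We associate a nonlinear eigenvalue $\Lambda$ with the
channel and prove the following about the critical gain $a^*$
(Theorem~\ref{th:main}).
\begin{enumerate}
\item For every channel,
$\sqrt{16/19}\,\Lambda^{-1/2}\le a^*\le\Lambda^{-1/2}$. The upper bound covers
all causal sensors and controllers.
\item For every \emph{regular} channel, $a^*=\Lambda^{-1/2}$. Regularity
consists of two explicit conditions per channel state. It holds for every
memoryless channel, whatever its drop probability and however noisy or
asymmetric its observations.
\end{enumerate}
We do not decide the boundary case $|a|=a^*$, or whether regularity can be
dropped.

The main difficulty is sufficiency. During an outage the controller may never
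become certain of anything, so old decisions must remain open to correction,
yet no fixed share of the timesteps can be spared for this. The new tool is a
potential function (Proposition~\ref{prop:pot}) under which the same binary
action conveys new information and protects old decisions, at an arbitrarily
small loss.

\subsubsection*{Notation}

Vectors and matrices are in boldface, $\|\cdot\|_p$ is the $\ell^p$ norm, and
$\rho(\cdot)$ is the spectral radius. We write $\pi_j(\w)$ for the $j$th
elementary symmetric polynomial of the entries of $\w$. The letter $C$ without
a subscript is a finite positive constant that may change from line to line and
never depends on time.

\section{System Description}

\subsection{Plant Model}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=ax_k+u_k+v_k,\qquad k\ge0,
\end{equation}
where $x_0$ is a known real number and the noise $v_k$ is i.i.d. We assume that
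$v_k$ has a density and finite moments of all orders, as Gaussian noise does.
The density is used only for necessity, and the moments only for sufficiency.

\subsection{Channel Model}

The channel state is $\gamma_k\in\{1,\dots,n\}$, with $\gamma_0$ known. On
timestep $k$ the sensor either transmits a packet containing $x_k$ ($t_k=1$) or
stays silent ($t_k=0$). We let $r_k=1$ if a packet is delivered, and $r_k=0$
otherwise. The controller also observes an output $y_k$ in a finite set. The
output determines the next state, $\gamma_{k+1}=\gamma(y_k)$. Given
$(\gamma_k,t_k)$, the pair $(r_k,y_k)$ is independent of the past, of the noise
sequence and of any randomization. Let
\[
W_t(y|i):=\Pr[r_k=0,\ y_k=y\mid\gamma_k=i,\ t_k=t].
\]
Thus $\sum_yW_0(y|i)=1$, and $e_i:=\sum_yW_1(y|i)$ is the drop probability in
state $i$.

The channel of~\cite{BT} is the case $y_k=\gamma_{k+1}$, with
$W_0=\mathbf P_0$ and $W_1=\mathbf P_1\mathbf E$. The output may also contain
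the reading of a detector of failed attempts. We call the channel
\emph{memoryless} if $n=1$. If also $e_1=1$, it is an arbitrary binary-input
discrete memoryless channel.

We assume throughout that the channel is \emph{irreducible}, in the following
sense. Every $e_i$ is positive, and every nonempty proper set of states
contains a state from which, under each action, the channel leaves the set
without a delivery with positive probability. For the channel of~\cite{BT},
this holds if all $e_i>0$ and the entrywise minimum of $\mathbf P_0$ and
$\mathbf P_1$ is irreducible.

\subsection{Information Pattern}

The controller returns $(r_k,y_k)$ to the sensor without error on every
timestep. This is more feedback than in~\cite{BT}, where only deliveries are
acknowledged. The common information $I_k$ consists of $x_0$, $\gamma_0$, and
the pairs $(r_j,y_j)$ and delivered packets for $j<k$. A \emph{policy} chooses
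$t_k$ as a measurable function of $I_k,x_0,\dots,x_k,u_0,\dots,u_{k-1}$, and
$u_k$ as a measurable function of $I_{k+1}$. Both may use private or shared
randomization that is independent of the noise.

\subsection{Control Objective}

The plant is \emph{stabilizable} if $\sup_k\E[x_k^2]<\infty$ under some policy.
The \emph{critical gain} $a^*$ is the supremum of the values of $|a|$ for which
it is stabilizable. Since $a^*\ge1$ trivially, we take $|a|>1$ from now on. Our
policy meets the stronger objective used in~\cite{BT}: for a given
$c\in(0,1)$, there is a $B_\infty$ that does not depend on $x_0$ such that
\begin{equation}\label{eq:obj}
\E[x_k^2]\le\max\{c^{2k}x_0^2,\ B_\infty\},\qquad k\ge0 .
\end{equation}

\section{Necessary Condition on the Plant Gain}

\subsection{The Cube-Root Eigenvalue}

For $p\in[0,1]$ and a nonnegative vector $\mathbf g\in\mathbb R^n$, define
\begin{align}
L_p(y|i)&:=(1-p)\,W_0(y|i)^{1/3}+p\,W_1(y|i)^{1/3},\notag\\
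\mathcal F(\mathbf g)_i&:=\min_{p\in[0,1]}\ \sum_y g_{\gamma(y)}\,L_p(y|i)^3 .
\label{eq:F}
\end{align}
In particular, $L_t=W_t^{1/3}$ for $t\in\{0,1\}$. The next lemma is proved in
the Appendix.

\begin{lemma}[Existence of the eigenvalue]\label{lem:eig}
There is a unique $\Lambda>0$ such that
$\mathcal F(\mathbf h)=\Lambda\mathbf h$ for some entrywise positive
$\mathbf h$.
\end{lemma}

We fix such an $\mathbf h$ for the rest of the paper.

\begin{theorem}[Necessary condition]\label{th:nec}
Under every policy,
$\E[(1+|x_{k+1}|)^2]\ge (a^2\Lambda)^k/(Ck^2)$ for all $k\ge1$. Hence the plant
is not stabilizable if $a^2\Lambda>1$.
\end{theorem}

\begin{proof}
Condition on the randomization, on $v_1,v_2,\dots$, and on $(r_0,y_0)$. These
are jointly independent of $v_0$. Let $g$ be the density of $v_0$, and fix $K$
with $\int_{-K}^Kg>0$.

Suppose there is no delivery on timesteps $1,\dots,k$ and the outputs are
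$\mathbf y=(y_1,\dots,y_k)$. Then $u_0,\dots,u_k$ are determined by
$\mathbf y$, so $x_{k+1}=a^k(v_0-c_{\mathbf y})$ for a number $c_{\mathbf y}$.
Each $t_j$ is a function of $v_0$ and $y_1,\dots,y_{j-1}$. The joint density of
$v_0$ and this event is
\[
g_{\mathbf y}(v)=g(v)\prod_{j=1}^kW_{t_j}(y_j|\gamma_j).
\]
Let $J_{\mathbf y}:=\int_{-K}^Kg_{\mathbf y}^{1/3}$. If $p$ is the fraction of
this integral that comes from values of $v$ with $t_{k+1}=1$, then
$J_{\mathbf yy}=J_{\mathbf y}L_p(y|\gamma_{k+1})$ for every $y$. Therefore
$\sum_yh_{\gamma(y)}J_{\mathbf yy}^3\ge\Lambda h_{\gamma_{k+1}}J_{\mathbf y}^3$.
By induction, $\sum_{\mathbf y}J_{\mathbf y}^3\ge\Lambda^k/C$.

Put $\psi(v):=1+|a|^k|v-c_{\mathbf y}|$. H\"older's inequality gives
\[
J_{\mathbf y}^3\le\Big(\int\psi^2g_{\mathbf y}\Big)
\Big(\int_{-K}^K\frac1\psi\Big)^2
\le\frac{4\log^2(1+K|a|^k)}{a^{2k}}\int\psi^2g_{\mathbf y}.
\]
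Summing over $\mathbf y$ bounds the conditional expectation of
$(1+|x_{k+1}|)^2$ from below as claimed. The constants do not depend on the
conditioning.
\end{proof}

\subsection{Regular Channels}

We call $i$ a \emph{signalling state} if, for $\mathbf g=\mathbf h$, the
minimum in~\eqref{eq:F} is attained at neither $p=0$ nor $p=1$. Let
$q\in(0,1)$ be the minimizer. \emph{In each signalling state we rename the two
actions, if necessary, so that $q\ge1/2$, and we write $\mu:=1-q$.} Action $1$
is then the more frequent one, whether it stands for transmission or for
silence.

From now on we usually suppress the state $i$ and the output $y$. Given
$\lambda>0$, write
\begin{equation}\label{eq:av}
\av{g}:=\frac1{\lambda h_i}\sum_yh_{\gamma(y)}\,g(y),\qquad
\varphi(\sigma):=\av{L_0^{\sigma}L_1^{3-\sigma}},\quad 0<\sigma<3,
\end{equation}
where outputs with $L_0=L_1=0$ are omitted. The function $\varphi$ is convex.
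For $\lambda=\Lambda$, a signalling state has $\av{L_q^3}=1$, and
stationarity at $q$ gives $\av{L_q^2(L_1-L_0)}=0$. Hence
\begin{equation}\label{eq:kkt}
\av{L_q^2L_p}\le1\qquad\text{for all }p\in[0,1],
\end{equation}
in fact with equality.

\begin{lemma}[Admissible exponents]\label{lem:phi}
If~\eqref{eq:kkt} holds, then $\varphi\le1$ on $[2\mu,1+2\mu]$. In particular,
$\varphi(1)\le1$.
\end{lemma}

\begin{proof}
The inequality of arithmetic and geometric means gives
$L_0^{2\mu}L_1^{2q}\le L_q^2$. Multiplying by $L_1$ or by $L_0$ and
using~\eqref{eq:kkt} proves the claim at the two endpoints. Convexity gives the
rest.
\end{proof}

\begin{definition}[Regularity]
The channel is \emph{regular} if there is a $b\in(0,1]$ such that, with
$\lambda=\Lambda$, every signalling state satisfies
\begin{equation}\label{eq:reg}
\varphi(b)\le1,\qquad\text{and}\qquad
\big[\ \varphi(3/2)\le1\ \text{ or }\ b\le9\mu/4\ \big].
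\end{equation}
\end{definition}

\begin{prop}[Classes of regular channels]\label{prop:reg}
The channel is regular in each of these cases.
\begin{enumerate}
\item[(a)] It has at most one signalling state. This includes all memoryless
channels.
\item[(b)] Every signalling state has $\mu\ge1/4$.
\item[(c)] The output tells a failed attempt from silence without error, that
is, $W_0(y|i)W_1(y|i)=0$ for all $y$ and $i$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:phi}, we may take $b=2\mu$ in (a) and $b=1$ in (b). In (c),
$\varphi$ vanishes identically.
\end{proof}

Thus each signalling state satisfies~\eqref{eq:reg} for some $b$. Regularity
only asks that one value serve all of them.

\section{Two-Step Design of the Transmission Policy}

In the first step we design a rule for a single timestep and finitely many
hypotheses. In the second step we use it inside an event-triggered policy that
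decides which hypotheses to examine.

We begin with a convenience. Having selected an action, the sensor will
perform the opposite one with a small probability $\delta$, independently of
everything else. This replaces $W_t$ by $(1-\delta)W_t+\delta W_{1-t}$. We call
the result the \emph{perturbed channel}, and keep $\mathbf h$ and the numbers
$q$ of the original channel. The following lemma is proved in the Appendix.

\begin{lemma}[Perturbed channel]\label{lem:pert}
Suppose that $\lambda>\Lambda$ and the channel is regular, or that
$\lambda>19\Lambda/16$. Then there are $b\in(0,1]$, $\delta\in(0,1/2)$ and
$\kappa\ge1$ such that the perturbed channel satisfies $L_0\le\kappa L_1$ and
$L_1\le\kappa L_0$, and each of its states is of one of two types:
\begin{enumerate}
\item[(P)] $\av{L_t^3}\le1$ for some $t\in\{0,1\}$;
\item[(S)] \eqref{eq:kkt} and~\eqref{eq:reg} hold, with $q\in[1/2,1)$ and
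$\mu=1-q$.
\end{enumerate}
\end{lemma}

In the design and analysis of the policy, $\lambda$, $b$, $\delta$ and $\kappa$
are fixed as in this lemma, and $L_p$ refers to the perturbed channel. We fix
$C_0\ge1$ such that $\av{\max\{L_0,L_1\}^3}\le C_0$ in every state.

\subsection{The Rule for One Timestep}

Consider $M\ge2$ \emph{candidates} with a nonzero vector of weights
$\w\ge\mathbf 0$. There is one further hypothesis, the \emph{alternative}, with
weight $F\ge0$. It stands for the possibility that an earlier decision of the
controller was wrong. A weight should be thought of as the cube root of a
probability.

An \emph{assignment} gives an action $t(j)$ to each candidate $j$ and an action
$f$ to the alternative. After an output without delivery the weights become
\begin{equation}\label{eq:upd}
w_j'=w_jL_{t(j)},\qquad F'=FL_f .
\end{equation}
A prime on a function of $(\w,F)$ means evaluation at $(\w',F')$. Put
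\[
S:=\|\w\|_1,\qquad N:=\|\w\|_3,\qquad D:=S-\max_jw_j,\qquad B:=F^{3-b}N^b .
\]
The quantity $S^3$ is the discrete analogue of $J_{\mathbf y}^3$ in
Theorem~\ref{th:nec}. The quantity $B$ measures the cost of undoing the earlier
decision. It involves $N$ because $N^3$ is the probability that the alternative
has to overcome. Separating the candidates increases $N/S$, and the next lemma
shows that this increase can be paid for. Let
\[
V_p:=\frac{(1-p)L_0^2+pL_1^2}{L_p^2}\ge1,\qquad
\beta:=\frac{4b}{3(3-b)}\le\frac23 .
\]

\begin{lemma}[Balancing inequality]\label{lem:bal}
In a state of type (S), for every $\tau\in[0,3-b]$ there are $f\in\{0,1\}$ and
$p\in[0,1]$ such that
$\av{L_f^{\tau}L_p^{3-\tau}V_p^{\beta\tau/2}}\le1$.
\end{lemma}

\begin{proof}
For $\tau=0$ take $p=q$. Otherwise let $s:=\tau/3$. Given $f$, let $m:=q$ if
$f=1$ and $m:=\mu$ if $f=0$, and put $\varrho:=m/(1-m)$.

\emph{Claim:} If $s\le m$ and $\beta\varrho(1+\beta/4)\le1$, then the
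$p\in[0,1]$ defined by $sf+(1-s)p=q$ satisfies
$L_f^{\tau}L_p^{3-\tau}V_p^{\beta\tau/2}\le L_q^3$ for every output.

To prove this, normalize $L_p=1$ and let $r:=(m-s)/(1-m)\in[0,\varrho]$. This
is the ratio of the coefficients of $L_f$ and $L_{1-f}$ in $L_p$. Writing
$L_f=1-z$, we have
\[
L_{1-f}=1+rz,\qquad V_p=1+rz^2,\qquad L_q=1-sz .
\]
The claim says that
\[
g(z):=\tfrac1s\log(1-sz)-\log(1-z)-\tfrac\beta2\log(1+rz^2)\ge0 .
\]
We have $g(0)=0$ and
\[
\frac{\mathrm dg}{\mathrm dz}
=z\Big[\frac{1-s}{L_fL_q}-\frac{\beta r}{V_p}\Big],
\]
so it suffices to show that the bracket is nonnegative for $z<1$. Since
$(1-s)V_p=(1-m)(rL_f^2+L_{1-f}^2)$ and $L_q=(1-m)(\varrho L_f+L_{1-f})$, this
amounts to
\[
rL_f^2+L_{1-f}^2\ge\beta r\,(\varrho L_f^2+L_fL_{1-f}).
\]
It follows from $L_{1-f}^2\ge\beta rL_fL_{1-f}-\beta^2r^2L_f^2/4$ and
$\beta\varrho+\beta^2r/4\le1$. The claim is proved.

As $\av{L_q^3}\le1$, the lemma holds whenever the claim applies. We now follow
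the two options in~\eqref{eq:reg}, noting that $V_0=V_1=1$.

Suppose $b\le9\mu/4$, and take $f=1$. Then $\beta\le4\mu/(1+3q)$, so
\[
\beta\varrho(1+\beta/4)\le\frac{8q(1+q)}{(1+3q)^2}
=1-\frac{\mu^2}{(1+3q)^2}\le1 .
\]
The claim covers $\tau\le3q$. For $\tau>3q$ take $p=0$. The quantity to be
bounded is then $\varphi(3-\tau)$, with $b\le3-\tau\le3\mu\le1+2\mu$. It is at
most $1$ by convexity, \eqref{eq:reg} and Lemma~\ref{lem:phi}.

Suppose instead $\varphi(3/2)\le1$. For $\tau\le3\mu$ the claim applies with
$f=0$, because $\varrho\le1$ and $\beta(1+\beta/4)\le7/9$. For
$3\mu<\tau\le3/2$ take $(f,p)=(0,1)$, which gives $\varphi(\tau)$. For
$3/2<\tau\le3-b$ take $(f,p)=(1,0)$, which gives $\varphi(3-\tau)$. Both are at
most $1$, since $\varphi$ is convex and is at most $1$ at $b$, $2\mu$ and
$3/2$.
\end{proof}

We now build two potentials, depending on a parameter $\eta\in(0,1/\kappa)$.
The first is for weights that are spread over many candidates:
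\[
\Phi_1:=\big(S^{3\eta}+(F^{3-b}H^b)^{\eta}\big)^{1/\eta},\qquad
H:=U+\eta^2N,\qquad U:=\|\w\|_2^{4/3}S^{-1/3}.
\]
The Cauchy--Schwarz inequality gives $U\le N$, so $\eta^2N\le H\le2N$.

\begin{lemma}[Spread weights]\label{lem:spread}
In a state of type (S), if $\max_jw_j\le\eta^2S$, then some assignment
satisfies $\av{\Phi_1'}\le(1+C\eta)\Phi_1$, where $C$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $\theta:=(F^{3-b}H^b/\Phi_1)^\eta\in[0,1]$ and $\tau:=(3-b)\theta$. Take
$f$ and $p$ from Lemma~\ref{lem:bal}. Call candidate $j$ \emph{heavy} if
$w_j>\|\w\|_2^2/(\eta S)$, and \emph{light} otherwise. Then
\begin{equation}\label{eq:heavy}
\sum_{j\text{ heavy}}w_j\le\eta S,\qquad
\sum_{j\text{ light}}w_j^3\le U^3/\eta .
\end{equation}
Give the alternative the action $f$. Give all heavy candidates one common
random action $t^*$, and give the light candidates independent random actions.
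Each random action equals $1$ with probability $p$. In this proof $\E$ averages
over these choices.

Fix an output and normalize $L_p=1$, so that $L_0,L_1\in[1/\kappa,\kappa]$. The
ratios $S'/S$ and $H'/H$ are then bounded above and below in terms of $\kappa$.
With $X:=(S'/S)^3$ and $Y:=L_f^{3-b}(H'/H)^b$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\frac{\Phi_1'}{\Phi_1}=\big((1-\theta)X^\eta+\theta Y^\eta\big)^{1/\eta}
\le X^{1-\theta}Y^\theta\exp\Big(\frac\eta8\log^2\frac XY\Big)
\le(1+C\eta)X^{1-\theta}Y^\theta .
\end{equation}

The ratio $S'/S$ has mean $1$. By~\eqref{eq:heavy} and
$\|\w\|_2^2\le\eta^2S^2$, its variance is at most $\kappa^2\eta^2$. Let
$\tilde H:=\|\w'\|_2^{4/3}S^{-1/3}+\eta^2N'$, which is $H'$ with $S'$ replaced
by $S$. Making this replacement in $X^{1-\theta}Y^\theta$ changes it by at most
$C|S'/S-1|$. Since $b\theta\le1$, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
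\E[X^{1-\theta}Y^\theta]\le L_f^\tau\big(\E[\tilde H]/H\big)^{b\theta}+C\eta .
\end{equation}

Next, $\E\|\w'\|_2^2=V_p\|\w\|_2^2$. The triangle inequality
and~\eqref{eq:heavy} give $N'\le L_{t^*}N+\kappa\eta^{-1/3}U$, and
$\E L_{t^*}=1$. Using Jensen's inequality again,
\[
\E[\tilde H]\le V_p^{2/3}U+\eta^2N+\kappa\eta^{5/3}U
\le(1+\kappa\eta)V_p^{2/3}H .
\]
We have $2b\theta/3=\beta\tau/2$ and
$L_f^\tau V_p^{\beta\tau/2}\ge\kappa^{-3}$. Combining these facts
with~\eqref{eq:hoeff} and~\eqref{eq:jensen}, and undoing the normalization,
\[
\E[\Phi_1']\le(1+C\eta)\,\Phi_1\,L_f^\tau L_p^{3-\tau}V_p^{\beta\tau/2}.
\]
Lemma~\ref{lem:bal} gives $\E\av{\Phi_1'}\le(1+C\eta)\Phi_1$. Some realization
of the assignment does at least as well as this average.
\end{proof}

When a few candidates hold much of the weight, it cannot be divided in a
prescribed proportion. The second potential handles this through
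multilinearity. Order the candidates so that $w_1\ge w_2\ge\cdots$, and set
\[
\Phi_2:=P+\eta^2Q+\eta^2\bar B,
\]
where
\[
P:=\pi_3(\w,F,F)=\pi_3(\w)+2F\pi_2(\w)+F^2S,\qquad
Q:=w_1w_2^2,\qquad \bar B:=F^{3-b}S^b .
\]

\begin{lemma}[Arbitrary weights]\label{lem:arb}
In a state of type (S), some assignment satisfies
$\av{\Phi_2'}\le(1+3C_0\eta)\Phi_2$.
\end{lemma}

\begin{proof}
If $g$ is nondecreasing in $(\w,F)$ and homogeneous of degree three, then
$\av{g'}\le C_0g$ for every assignment. We use this crude bound on the small
terms in each of three cases.

\emph{Case 1: $Q\le P/\eta$ and $\bar B\le P/\eta$.} Take $f=1$, and give each
candidate the action $1$ independently with probability $p$. By multilinearity,
\[
\E[P']=L_p\big(\pi_3(\w)L_p^2+2F\pi_2(\w)L_pL_1+F^2SL_1^2\big).
\]
Newton's inequalities give $\pi_2(\w)^2\ge S\pi_3(\w)$. So the quadratic form
in $(L_p,L_1)$ is a product of two linear forms with nonnegative coefficients.
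Its coefficients sum to $P$. Hence there are $\alpha_1,\alpha_2\in[0,1]$, not
depending on $p$ or the output, with
\[
\E[P']=P\,L_pL_{p_1}L_{p_2},\qquad p_j:=(1-\alpha_j)p+\alpha_j .
\]
As $p$ runs from $0$ to $1$, the mean $(p+p_1)/2$ runs from
$\alpha_1/2\le1/2$ to $1$. Choose $p$ so that it equals $q$. Then
$L_pL_{p_1}\le L_q^2$, and~\eqref{eq:kkt} gives $\E\av{P'}\le P$. So some
assignment has $\av{P'}\le P$. The other two terms contribute at most
$2C_0\eta P$.

\emph{Case 2: $Q>P/\eta$.} Let $z:=S-w_1-w_2+2F$. Since $P\ge w_1w_2z$, we have
$z<\eta w_2$. Give candidate $1$ the action $0$, and all other hypotheses the
action $1$.

With $\mathbf u:=(w_2,\dots,w_M,F,F)$ we have
$P=w_1\pi_2(\mathbf u)+\pi_3(\mathbf u)$. Every triple from $\mathbf u$ has an
entry other than $w_2$, so $\pi_3(\mathbf u)\le z\pi_2(\mathbf u)\le\eta P$. As
$\varphi(1)\le1$, it follows that $\av{P'}\le(1+C_0\eta)P$.

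Since $\eta\kappa<1$, the two largest entries of $\w'$ are $w_1L_0$ and
$w_2L_1$, in some order. In either order $Q'\le w_1L_0(w_2L_1)^2$, so
$\av{Q'}\le\varphi(1)Q\le Q$. Finally, $F\le S$ gives $\bar B\le F^2S\le P$, so
the last term contributes at most $C_0\eta^2P$.

\emph{Case 3: $Q\le P/\eta$ and $\bar B>P/\eta$.} From $P\ge F^2S$ we get
$(F/S)^{1-b}>1/\eta$, and so $S<\eta F$. Take $f=1$ and give every candidate
the action $0$. Then $\av{\bar B'}=\varphi(b)\bar B\le\bar B$ and
$\av{(F^2S)'}=\varphi(1)F^2S\le F^2S$. The remaining terms are
$P-F^2S\le S^3+FS^2\le2\eta P$ and $\eta^2Q\le\eta P$. They contribute at most
$3C_0\eta P$.
\end{proof}

\begin{prop}[Potential for one timestep]\label{prop:pot}
For every $\epsilon>0$ there is a constant $C_1\ge1$ with the following
property. For every $M\ge2$ there is a function $\Phi(\w,F)$, homogeneous of
degree three, such that
\begin{equation}\label{eq:bounds}
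(D^2S+B)/C_1\le\Phi\le C_1(S^3+B),
\end{equation}
and for every channel state and every $(\w,F)$, some assignment satisfies
$\av{\Phi'}\le(1+\epsilon)\Phi$.
\end{prop}

\begin{proof}
Choose $\eta$ so that the factors in Lemmas~\ref{lem:spread}
and~\ref{lem:arb} are at most $1+\epsilon$. The constants below may depend on
$\eta$, but not on $M$.

Since $\eta^2N\le H\le2N$, the ratio $\Phi_1/(S^3+B)$ is bounded above and
below by positive constants. Also $\Phi_2\le C(S^3+\bar B)$. If
$\max_jw_j>\eta^2S$, then $S\le N/\eta^2$, and so $\Phi_2\le C_2\Phi_1$ for a
constant $C_2$. Define
\[
\Phi:=\min\{C_2\Phi_1,\ \Phi_2\}.
\]
In a state of type (P), give every hypothesis the action $t$, so that
$\Phi'=L_t^3\Phi$. In a state of type (S), use Lemma~\ref{lem:arb} if
$\Phi=\Phi_2$. Otherwise $\max_jw_j\le\eta^2S$, and Lemma~\ref{lem:spread}
applies.

For~\eqref{eq:bounds}, it remains to bound $D^2S+B$ by a multiple of $\Phi_2$.
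Clearly $B\le\bar B$. Let $\mathbf u:=(w_2,\dots,w_M)$. Then
$\|\mathbf u\|_2^2\le w_2^2+\pi_2(\mathbf u)$, so
\[
w_1D^2=w_1\big(2\pi_2(\mathbf u)+\|\mathbf u\|_2^2\big)\le3\pi_3(\w)+Q .
\]
Moreover,
$D^3\le6\pi_3(\mathbf u)+3D\|\mathbf u\|_2^2\le6\pi_3(\w)+3w_1D^2$. Hence
$D^2S=D^3+w_1D^2\le18P+4Q$.
\end{proof}

\subsection{The Event-Triggered Policy}\label{sec:policy}

Assume $a^2\lambda<1$. Choose $\omega>a^2$, $\epsilon>0$ and $\chi>1$ with
\begin{equation}\label{eq:omega}
\omega\lambda(1+\epsilon)^2<1,\qquad a^2\chi^2<\omega .
\end{equation}
Take $C_1$ from Proposition~\ref{prop:pot}. Then choose $G$ and positive
integers $T_0$ and $T$, in this order, so that
\begin{equation}\label{eq:par}
G=2C_1^2(4\kappa)^3,\qquad (1+\epsilon)^{T_0}\ge2C_1^2G,\qquad
M^2\omega^{-T}\le C_0^{-T_0},
\end{equation}
where $M:=\lceil4|a|^T\rceil+1$. The last choice is possible because
$\omega>a^2$ and $C_1$ does not depend on $M$.

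\subsubsection*{Symbols}

On timestep $k$, let $R$ be the latest delivery time before $k$, with $R=0$ if
there is none. The sensor knows the past noise from~\eqref{eq:plant}. It
describes the noise since $R$ by the quantizer of the next lemma, which is
proved in the Appendix.

\begin{lemma}[Quantizer]\label{lem:quant}
There are symbols $s_0,s_1,\ldots\in\{1,\dots,M\}$ and real numbers
$\xi_0,\xi_1,\ldots$ such that $s_0$ is constant, $s_l$ is a function of
$v_R,\dots,v_{R+lT-1}$, and $\xi_l$ is a function of $s_0,\dots,s_l$. They
satisfy
\[
|\xi_l|\le Z_{R+lT},\qquad
\Big|\sum_{i=R}^{k-1}a^{k-1-i}v_i-\sum_{l:\,R+lT\le k}a^{k-R-lT}\xi_l\Big|
\le Z_k ,
\]
where the random variables $Z_k$ do not depend on $R$, and
$\sup_k\E[Z_k^j]<\infty$ for every $j\ge1$.
\end{lemma}

\subsubsection*{Weights}

On timestep $k\ge R+lT$, a word $\mathbf s$ of length $l+1$ has the weight
\begin{equation}\label{eq:weight}
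w(\mathbf s):=\big(\omega^{k-R-lT}\,
\Pr[s_0\cdots s_l=\mathbf s\mid I_k]\big)^{1/3}.
\end{equation}
The sensor and the controller both maintain a \emph{depth} $d$ with
$R+dT\le k$, a \emph{tentative word} $\hat s_0\cdots\hat s_{d-1}$, and a
\emph{timer} $\nu$. Initially $d=\nu=0$.

The candidates are the $M$ words $\hat s_0\cdots\hat s_{d-1}j$, and $\w$ is the
vector of their weights. For $l<d$, put
\[
D_l:=\sum_{j\ne\hat s_l}w(\hat s_0\cdots\hat s_{l-1}j),\qquad
N_l:=\Gamma^{d-l}N,\qquad \Gamma:=\omega^{T/3}.
\]
Thus $D_l$ is the total weight of the words that first depart from the
tentative word at position $l$, and $N_l$ is $N$ on the scale of that position.
The weight of the alternative is defined by
$F^{3-b}:=\sum_{l<d}(G\Gamma^b)^{d-l}D_l^{3-b}$, so that
\begin{equation}\label{eq:B}
B=\sum_{l<d}G^{d-l}D_l^{3-b}N_l^b .
\end{equation}

\subsubsection*{Transmission rule and triggers}

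On timestep $k$, both sides compute an assignment that minimizes $\av{\Phi'}$,
breaking ties in a fixed way. The sensor selects $t(j)$ if $s_0\cdots s_d$ is
candidate $j$, and selects $f$ if it is no candidate. It performs the opposite
of the selected action with probability $\delta$.

If $r_k=1$, the scheme restarts with $R=k$ and $d=\nu=0$. If $r_k=0$, the
weights are recomputed for timestep $k+1$, the timer increases by one, and two
triggers are checked.
\begin{itemize}
\item \emph{Retraction.} If $D_l\ge N_l$ for some $l<d$, take the smallest such
$l$. Delete $\hat s_l,\dots,\hat s_{d-1}$, and set $d=l$ and $\nu=0$.
\item \emph{Timeout.} Otherwise, if $\nu=T_0$, set $\nu=0$. If moreover
$\max_jw_j\ge S/2$ and $R+(d+1)T\le k+1$, then \emph{advance}: a heaviest
candidate becomes the tentative word, and $d$ increases by one.
\end{itemize}

\subsubsection*{Controller}

For $l<d$, let $\hat\xi_l$ be the value of $\xi_l$ computed from
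$\hat s_0,\dots,\hat s_l$ and clipped to $[-\chi^{k-R-lT},\chi^{k-R-lT}]$. For
$l\ge d$, let $\hat\xi_l:=0$. Fix $\bar a$ with $|\bar a|<c$. The controller
applies
\begin{equation}\label{eq:ctrl}
u_k=(\bar a-a)\hat x_k,\qquad
\hat x_k:=a^{k-R}x_R+\sum_{i=R}^{k-1}a^{k-1-i}u_i
+\sum_{l<d}a^{k-R-lT}\hat\xi_l .
\end{equation}

\section{Performance Guarantees}

We analyze the policy through the function
\[
\Theta:=(1+\epsilon)^{\nu}\big(\Phi(\w,F)+C_0^{-\nu}S^3\big),
\]
and write $\Theta_k$ for its value at the start of timestep $k$.

\begin{lemma}[Effect of the triggers]\label{lem:trig}
At the start of every timestep,
\begin{equation}\label{eq:inv}
N>0\qquad\text{and}\qquad D_l\le2N_l\ \text{ for all }l<d .
\end{equation}
A trigger increases $\Theta$ by at most $16C_1\omega^T$.
\end{lemma}

\begin{proof}
Property~\eqref{eq:inv} holds initially and after a delivery. Suppose that it
holds on timestep $k$ and that $r_k=0$. By Bayes' rule, the weight of candidate
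$j$ is multiplied by $L_{t(j)}$, and each $D_l$ by $L_f$, apart from the common
factor
\begin{equation}\label{eq:common}
\big(\omega/\Pr[r_k=0,\ y_k=y\mid I_k]\big)^{1/3}.
\end{equation}
So $N>0$ and $D_l\le2\kappa N_l$ when the triggers are checked. If there is no
retraction, then $D_l<N_l$ for all $l$, which proves~\eqref{eq:inv} when the
depth does not change.

Mark values after a trigger by a superscript $+$. The timer is then zero,
so~\eqref{eq:bounds} gives
\begin{equation}\label{eq:plus}
\Theta^+\le2C_1\big((S^+)^3+B^+\big).
\end{equation}

\emph{Retraction to depth $l$.} Let $\hat w$ be the weight of
$\hat s_0\cdots\hat s_l$. The event that this word is correct is the disjoint
union of the old candidates and of the words counted in
$D_{l+1},\dots,D_{d-1}$. Hence
\[
N_l^3\le\hat w^3\le N_l^3+\sum_{l<j<d}(\Gamma^{j-l}D_j)^3
\le(d-l)(2\kappa N_l)^3 .
\]
Since $N^+\ge\hat w\ge N_l$, the minimality of $l$ gives~\eqref{eq:inv}. Also
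$N^+\le S^+=\hat w+D_l\le4\kappa(d-l)^{1/3}N_l$. Using $N_l\le D_l$
and~\eqref{eq:B},
\[
(S^+)^3+B^+\le(4\kappa)^3(d-l)\sum_{j\le l}G^{l-j}D_j^{3-b}N_j^b
\le(4\kappa)^3(d-l)G^{l-d}B\le\frac{(4\kappa)^3}{G}B .
\]
By~\eqref{eq:par}, \eqref{eq:plus} and~\eqref{eq:bounds},
$\Theta^+\le B/C_1\le\Theta$.

\emph{Timeout.} Here $\nu=T_0$, so~\eqref{eq:par} and~\eqref{eq:bounds} give
\begin{equation}\label{eq:credit}
\Theta\ge2C_1G\big(D^2S+B+C_0^{-T_0}S^3\big).
\end{equation}
Let $w_*:=\max_jw_j$. There are three possibilities.

If the policy advances, then $N^+=w_*/\Gamma$ and $N/2\le w_*\le N$. The new
position has $D_d=D\le w_*$. These facts give~\eqref{eq:inv}. By H\"older's
inequality and~\eqref{eq:par},
\[
(S^+)^3\le M^2(N^+)^3=M^2\omega^{-T}w_*^3\le C_0^{-T_0}S^3 .
\]
Moreover $B^+\le G(B+D^{3-b}w_*^b)\le G(B+D^2S)$. Thus $\Theta^+\le\Theta$
by~\eqref{eq:plus} and~\eqref{eq:credit}.

If $w_*<S/2$, the weights are unchanged and $S^3\le4D^2S$. Since $G\ge4$, again
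$\Theta^+\le\Theta$.

In the remaining case, $w_*\ge S/2$ and $k+1-R-dT<T$. Then
$S^3\le8w_*^3\le8\omega^T$ by~\eqref{eq:weight}, and so
$\Theta^+\le\Theta+16C_1\omega^T$.
\end{proof}

For $0\le m\le k$, let $\mathcal E_{m,k}$ be the following event on timestep
$k$: we have $m=R+lT$ for some $l\ge0$, and either $l\ge d$ or
$\hat s_0\cdots\hat s_l\ne s_0\cdots s_l$.

\begin{prop}[Reliability of the tentative word]\label{prop:err}
For all $0\le m\le k$, we have $\Pr[\mathcal E_{m,k}]\le C\omega^{m-k}$, where
$C$ does not depend on $x_0$.
\end{prop}

\begin{proof}
We prove two claims, which together give the result.

\emph{Claim (a):} $\sup_k\E[\Theta_k]\le C$.

Before the triggers are checked, $(\w,F)$ is updated by~\eqref{eq:upd} and
multiplied by~\eqref{eq:common}. Since $\Theta$ is homogeneous of degree three,
the probability in~\eqref{eq:common} cancels when we take the expectation over
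$y_k$. The chosen assignment satisfies
\[
\av{\Phi'+C_0^{-\nu-1}(S')^3}\le(1+\epsilon)\Phi+C_0^{-\nu}S^3 .
\]
Initially and after a delivery, $F=0$ and $S^3\le\omega$, so
$\Theta\le2C_1\omega$. With~\eqref{eq:av} and Lemma~\ref{lem:trig}, we obtain
\[
\E[h_{\gamma_{k+1}}\Theta_{k+1}\mid I_k]
\le\omega\lambda(1+\epsilon)^2\,h_{\gamma_k}\Theta_k
+16C_1\omega^T\max_ih_i .
\]
Claim (a) follows from~\eqref{eq:omega} and $\min_ih_i>0$.

\emph{Claim (b):} $\Pr[\mathcal E_{m,k}\mid I_k]\le C\omega^{m-k}\Theta_k$.

The quantities $R$ and $d$ and the tentative word are determined by $I_k$. Let
$m=R+lT$. On $\mathcal E_{m,k}$, the true symbols either first depart from the
tentative word at a position $j\le l$ with $j<d$, or form a candidate while
$d\le l$. By~\eqref{eq:weight}, \eqref{eq:inv} and~\eqref{eq:B},
\[
\Pr[\mathcal E_{m,k}\mid I_k]
\le\omega^{m-k}\Big(N^3+\sum_{j<d}D_j^3\Big)\le\omega^{m-k}(S^3+B),
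\]
where we used $G\ge2^b$. Finally, $S^3+B\le(C_0^{T_0}+C_1)\Theta_k$.
\end{proof}

We can now state the main result.

\begin{theorem}[Critical gain]\label{th:main}
Consider the plant~\eqref{eq:plant} with $|a|>1$ and i.i.d.\ noise that has a
density and finite moments of all orders. Let the channel be irreducible, with
its output observed by the controller and fed back on every timestep.
\begin{enumerate}
\item[(a)] If $a^2\Lambda>1$, the plant is not stabilizable.
\item[(b)] If the channel is regular and $a^2\Lambda<1$, then for every
$c\in(0,1)$ the policy of Section~\ref{sec:policy} meets the
objective~\eqref{eq:obj}.
\item[(c)] If $a^2\Lambda<16/19$, the same holds without regularity.
\end{enumerate}
Thus $\sqrt{16/19}\,\Lambda^{-1/2}\le a^*\le\Lambda^{-1/2}$, and
$a^*=\Lambda^{-1/2}$ for regular channels.
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{th:nec}. In (b) and (c) there is a $\lambda$ as in
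Lemma~\ref{lem:pert} with $a^2\lambda<1$, so the policy is defined.

Choose $j\ge1$ with $\chi^j>|a|$, and let $m=R+lT\le k$. Clipping $\xi_l$ at
the level $\chi^{k-m}$ changes it by at most $Z_m^{j+1}\chi^{-j(k-m)}$. The
clipped value equals $\hat\xi_l$ outside $\mathcal E_{m,k}$, and differs from
it by at most $2\chi^{k-m}$ on that event. By Lemma~\ref{lem:quant}
and~\eqref{eq:ctrl},
\[
|x_k-\hat x_k|\le Z_k+\sum_{m=0}^k|a|^{k-m}
\Big(2\chi^{k-m}\mathbf 1_{\mathcal E_{m,k}}+Z_m^{j+1}\chi^{-j(k-m)}\Big).
\]
Minkowski's inequality and Proposition~\ref{prop:err} give
\[
\E[(x_k-\hat x_k)^2]^{1/2}\le C+C\sum_{i\ge0}
\Big[\Big(\frac{|a|\chi}{\sqrt\omega}\Big)^i
+\Big(\frac{|a|}{\chi^j}\Big)^i\Big]<\infty .
\]
Since $x_{k+1}=\bar ax_k+(a-\bar a)(x_k-\hat x_k)+v_k$, it follows that
$\E[x_k^2]^{1/2}\le|\bar a|^k|x_0|+C_3$, with $C_3$ independent of $k$ and
$x_0$. Set $\sqrt{B_\infty}:=C_3/(1-|\bar a|/c)$. For $k\ge1$,
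\[
\E[x_k^2]^{1/2}\le\frac{|\bar a|}{c}\,c^k|x_0|
+\Big(1-\frac{|\bar a|}{c}\Big)\sqrt{B_\infty}
\le\max\{c^k|x_0|,\sqrt{B_\infty}\}.
\]
The case $k=0$ is trivial, so~\eqref{eq:obj} holds.
\end{proof}

Proposition~\ref{prop:reg}(a) now gives the following.

\begin{corollary}[Memoryless channels]\label{cor:dmc}
Under the assumptions of Theorem~\ref{th:main}, every memoryless channel has
\[
a^*=\Big[\min_{p\in[0,1]}\sum_y
\big((1-p)W_0(y)^{1/3}+pW_1(y)^{1/3}\big)^3\Big]^{-1/2}.
\]
In particular, every binary-input discrete memoryless channel with feedback has
$\log a^*=E_0(2)/2$, where $E_0$ is Gallager's function.
\end{corollary}

\section{Examples}

In this section, action $1$ again means transmission.

\subsubsection*{A channel that drops every packet}
Let the output equal $t_k$ with probability $1-p$, and $1-t_k$ otherwise, and
let no packet ever arrive. This is the binary symmetric channel. By symmetry
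and convexity, the minimum in Corollary~\ref{cor:dmc} is attained at equal
proportions, and
\[
a^*=\frac{2}{\big(p^{1/3}+(1-p)^{1/3}\big)^{3/2}} .
\]
For $p=0.1$ this is about $1.17$.

\subsubsection*{Bernoulli drops with a detector}
Let packets be dropped independently with probability $e>0$. Suppose a detector
has no false alarms and misses a failed attempt with probability $m$. With
$\alpha:=(em)^{1/3}$, the function to be minimized is
$(1-p(1-\alpha))^3+p^3e(1-m)$. Its derivative at $p=1$ is $3(e-\alpha^2)$.
Minimizing gives
\[
a^*=\begin{cases}
e^{-1/2}, & m\ge\sqrt e,\\[2pt]
1+\dfrac{(1-\alpha)^{3/2}}{\sqrt{e(1-m)}}, & m<\sqrt e .
\end{cases}
\]
So the detector improves on the classical limit $e^{-1/2}$ exactly when
$m<\sqrt e$. A perfect detector raises the limit to $1+e^{-1/2}$.

\subsubsection*{The four-state channel of~\cite{BT}}
The following approximate values come from iterating $\mathcal F$ and serve only
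as an illustration. For the channel simulated in~\cite{BT},
$\rho(\mathbf P_1\mathbf E)^{-1/2}\approx1.850$. If the controller observes the
channel state alone, only the first state is signalling, with $q\approx0.88$.
The channel is then regular and $a^*\approx1.853$, so no policy can do much
better than persistent transmission. If the controller also detects failed
attempts without error, Proposition~\ref{prop:reg}(c) applies and
$a^*\approx2.98$.

\section{Conclusion}

When a channel reacts to the sensor's actions and is observed, the transmission
decisions form a code. For scalar plants, with output feedback on every
timestep and the stated assumptions on the noise, we have determined the
largest gain that can be stabilized over every regular irreducible channel,
including all memoryless ones. For the remaining irreducible Markov channels we
have located it within a factor $\sqrt{16/19}$.

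Whether regularity is needed, and what happens at $a^2\Lambda=1$, remain open.
Our policy computes exact posteriors, and we have made no attempt to keep its
complexity, its ultimate bound or its transmission fraction small. Other open
directions are vector plants, higher moments, and feedback that is sent only
after deliveries.

\appendices
\section{Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
The map $\mathcal F$ is continuous, monotone and homogeneous of degree one. One
of the two actions has coefficient at least $1/2$ in $L_p$, so
\[
\mathcal F(\mathbf g)_i\ge\tfrac18\min_t\sum_yg_{\gamma(y)}W_t(y|i).
\]
By irreducibility, $\mathcal F(\mathbf g)$ is positive if $\mathbf g$ is. If
$\mathbf g\ne\mathbf 0$ has zero entries, then $\mathcal F(\mathbf g)$ is
positive at one of them. So
$\mathbf g\mapsto\mathcal F(\mathbf g)/\|\mathcal F(\mathbf g)\|_1$ maps the
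probability simplex continuously into itself. By Brouwer's theorem it has a
fixed point $\mathbf h$, which can have no zero entry. By monotonicity,
$\mathcal F^k(\mathbf 1)$ lies between two constant multiples of
$\Lambda^k\mathbf h$. Hence $\Lambda=\lim_k\|\mathcal F^k(\mathbf 1)\|_1^{1/k}$
is unique.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
The bounds on the ratio of $L_0$ and $L_1$ hold with $\kappa=\delta^{-1/3}$.
Condition~\eqref{eq:kkt} is affine in $p$, so types (P) and (S) involve
finitely many averages, each continuous in $\delta$. It therefore suffices to
consider the original channel with $\lambda=\Lambda$, and to bound the required
averages by $1$ in the regular case and by $19/16$ in general.

A state that is not signalling has $\av{L_t^3}=1$ for some $t$. This settles
the regular case. In general, take $b=1$. A signalling state with
$\varphi(3/2)\le1$ is of type (S) by Lemma~\ref{lem:phi}. We show that a
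signalling state with $\varphi(3/2)>1$ has $\av{L_1^3}\le19/16$.

Let $\tilde\E[g]:=\av{L_q^3g}$, which is an expectation. Put
$\ell_t:=L_t/L_q$ and $\zeta:=\ell_1-\ell_0$. Then $\ell_1=1+\mu\zeta$,
$\ell_0=1-q\zeta$, $\zeta\le1/q$ and $\tilde\E[\zeta]=0$. From
$\mu\ell_0+q\ell_1=1$ we get $\ell_0\ell_1\le1/(4q\mu)$. Therefore
\[
1<\tilde\E[(\ell_0\ell_1)^{3/2}]
\le\frac{\tilde\E[\ell_0\ell_1]}{2\sqrt{q\mu}}
=\frac{1-q\mu\,\tilde\E[\zeta^2]}{2\sqrt{q\mu}} .
\]
With $z:=\sqrt{\mu/q}\in(0,1]$, this reads
$q\mu\,\tilde\E[\zeta^2]<1-2\sqrt{q\mu}=(1-z)^2/(1+z^2)$. Hence
\[
\av{L_1^3}-1=\mu^2\,\tilde\E[\zeta^2(3+\mu\zeta)]
\le\frac{z^2(3+z^2)(1-z)^2}{1+z^2}\le3z^2(1-z)^2\le\frac3{16}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
Let $A:=|a|^T$, $X_0:=0$ and $\Delta_0:=1$, and define
\[
X_{l+1}:=a^T(X_l-\xi_l)+\bar v_l,\qquad
\bar v_l:=\sum_{i=0}^{T-1}a^{T-1-i}v_{R+lT+i}.
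\]
If $|X_l|\le\Delta_l$, divide $[-\Delta_l,\Delta_l]$ into
$M-1=\lceil4A\rceil$ equal cells. Let $s_l$ name the cell of $X_l$, let $\xi_l$
be its midpoint, and set $\Delta_{l+1}:=\max\{1,\Delta_l/2\}$. Otherwise we say
that step $l$ \emph{overflows}, and set $s_l:=M$, $\xi_l:=0$ and
$\Delta_{l+1}:=4A\Delta_l$.

Let $K:=\log_2(8A)$. Put $Y_l:=8A\Delta_l(|X_l|/\Delta_l)^K$ if step $l$
overflows, and $Y_l:=\Delta_l$ otherwise. Then $|X_l|\le Y_l$ and
$|\xi_l|\le Y_l$. We claim that
\begin{equation}\label{eq:Y}
Y_{l+1}\le\max\{1,\ Y_l/2,\ 8A(2|\bar v_l|)^K\}.
\end{equation}
If step $l+1$ does not overflow, then
$Y_{l+1}=\Delta_{l+1}\le\max\{1,Y_l/2\}$. If it overflows and
$|X_{l+1}|\le2|\bar v_l|$, the third bound applies, since $\Delta_{l+1}\ge1$.
In the remaining case $\Delta_{l+1}<|X_{l+1}|<2A|X_l-\xi_l|$. Then step $l$
must overflow too, since otherwise
$2A|X_l-\xi_l|\le\Delta_l/2\le\Delta_{l+1}$. So
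$|X_{l+1}|/\Delta_{l+1}\le|X_l|/(2\Delta_l)$, and
$Y_{l+1}\le4A\,2^{-K}Y_l=Y_l/2$. This proves~\eqref{eq:Y}.

Iterating~\eqref{eq:Y} gives $Y_l\le C\tilde Z_{R+lT}$, where
\[
\tilde Z_k:=1+\sum_{i=0}^{k-1}2^{-(k-i)/T}|v_i|^K .
\]
By Minkowski's inequality, each moment of $\tilde Z_k$ is bounded uniformly in
$k$. For $l=\lfloor(k-R)/T\rfloor$, the difference in the statement of the
lemma equals
\[
a^{k-R-lT}(X_l-\xi_l)+\sum_{i=R+lT}^{k-1}a^{k-1-i}v_i .
\]
Its absolute value is at most $C\tilde Z_k$, because
$\tilde Z_{R+lT}\le2\tilde Z_k$. So we may take $Z_k:=C\tilde Z_k$.
\end{proof}

\end{document}
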